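# Short Proofs and Corrections for Offline Reinforcement Learning with Optimized Certainty Equivalents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive offline reinforcement learning (RL) seeks a risk-averse policy from logged trajectories. For the optimized certainty equivalent (OCE), Wang et al. (2026) state three tabular theorems: a dynamic upper bound, a static upper bound, and a minimax lower bound for both formulations. We give a short proof of the lower bound at full strength. The two upper bounds are false as stated. In particular, a three-state example shows that no algorithm attains the dynamic bound. We prove corrected versions of both by a single argument with two lemmas. For CVaR at a fixed level, the corrected dynamic bound is sharp in the horizon and the sample size, up to a logarithmic factor.

## 1 Introduction

An offline learner must choose a policy without collecting new data. Its attitude to risk can be described by an OCE (Ben-Tal and Teboulle, 2007), a family that includes the mean, entropic risk and conditional value-at-risk (CVaR). The *dynamic* formulation applies the OCE at every step, and the *static* formulation applies it once to the return.

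The leading result of Wang et al. (2026), their Theorem 6 in Section 3.1, asserts that pessimistic value iteration achieves

$$\mathrm{SubOpt}_D(\hat\pi)\le \widetilde O\Big(\sum_{h=1}^H\big[1+u(H-h)-u(h-H)\big]\sqrt{C^*S/K}\Big).\tag{1}$$

Here $u$ is the utility, $H$ the horizon, $S$ the number of states, $K$ the number of trajectories and $C^*$ the concentrability coefficient. Their Theorem 7 (Section 3.2) is a static counterpart, and their Theorem 8 (Section 4) is the lower bound. The two upper bounds alone use fourteen lemmas. This paper asks:

*Which of these guarantees hold, and how briefly can they be proved?*

**Contributions.**

- **The upper bounds cannot be proved as stated.** Bound (1) fails for every algorithm (Theorem 4), and the static bound fails for the algorithm it concerns (Proposition 3).
- **One short proof gives both corrected bounds** (Theorem 2). The dynamic bound gains a factor $L^{(h-1)/2}$ at step $h$, where $L$ is the Lipschitz constant of $u$. In the static bound, $S$ becomes the number of state-action pairs that the optimal policy uses. We also trim the data before running the algorithm, and we do not know whether trimming is necessary.
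- **The lower bound holds in full** (Theorem 5). The proof uses one absorbing goal state and the shape of the OCE of a coin flip.

### 1.1 Related Works

The pessimism argument comes from risk-neutral offline RL (Jin et al., 2021; Rashidinejad et al., 2021; Xie et al., 2021). Our trimming step is a variant of the two-fold subsampling of Li et al. (2024). The instances behind Theorem 5 simplify those of Xie et al. (2021) and Wang et al. (2026), and we analyze them by Assouad's method.

The closest risk-sensitive work is online. Du et al. (2023) found the factor $\alpha^{-(H-1)/2}$ in upper and lower regret bounds for iterated CVaR at level $\alpha$. Theorem 4 adapts their chain construction to offline data. Xu et al. (2023) extended their change-of-measure analysis to general OCEs. Our Lemma 6 replaces that change of measure, and the Cauchy–Schwarz step after it, by one elementary inequality. Bahrami et al. (2026) prove exponential dependence on the effective horizon for offline discounted RL with recursive entropic risk.

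## 2 Problem Setup

### 2.1 Offline Reinforcement Learning

An episodic Markov decision process (MDP) has $S$ states, $A$ actions, horizon $H$, kernels $P_h$, deterministic rewards $r_h(s,a)\in[0,1]$ and initial state $s_1$. The data are $K$ independent trajectories of a behavior policy $\mu$.

Let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$. Fix an optimal policy $\pi^*$ and, with $0/0=0$, put

$$C^*=\max_{h,s,a}\frac{d_h^{\pi^*}(s,a)}{d_h^\mu(s,a)},\qquad M=\max_h|\operatorname{supp}d_h^{\pi^*}|.$$

Always $M\le SA$. If the action of $\pi^*$ is a function of $(h,s)$, then $M\le S$.

### 2.2 Optimized Certainty Equivalent

The utility $u$ is closed, concave and nondecreasing, with $u(0)=0$ and $1\in\partial u(0)$. It is $L$-Lipschitz on $[-H,H]$, where $L\ge1$. For bounded $X$,

$$\mathrm{OCE}(X)=\sup_{b\in\mathbb R}\{b+\mathbb E\,u(X-b)\}.$$

CVaR at level $\alpha$ corresponds to $u(t)=\min\{t,0\}/\alpha$ and $L=1/\alpha$.

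**Property 1.** *The OCE is monotone and concave, and $\mathrm{OCE}(X+c)=\mathrm{OCE}(X)+c$. It fixes constants and is at most $\mathbb EX$. If $X\in[0,D]$, the supremum can be restricted to $b\in[0,D]$.*

The first sentence follows from the definition. For the rest, write the objective as $\mathbb EX+\mathbb E\psi(X-b)$, where $\psi(t)=u(t)-t$ is concave with maximum $\psi(0)=0$.

### 2.3 Dynamic-OCE and Static-OCE RL

In both formulations, $V_h^\pi(x)=\sum_a\pi_h(a|x)\,\mathbb B_hV_{h+1}^\pi(x,a)$, with the following notation.

| | Dynamic | Static |
|---|---|---|
| State $x$ at step $h$ | $s$ | $(s,b)$, with budget $b\in[1-h,H]$ |
| $\mathbb B_hV(x,a)$ | $r_h(s,a)+\mathrm{OCE}(V(s'))$ | $\mathbb E\,V(s',b-r_h(s,a))$ |
| $V_{H+1}(x)$ | $0$ | $u(-b)$ |
| Value range $I_h(x)$ | $[0,H-h+1]$ | $[u(-b),u(H-h+1-b)]$ |
| $R_h$ | $1+u(H-h)-u(h-H)$ | $2HL$ |
| $\gamma$ | $L$ | $1$ |

Here $s'\sim P_h(\cdot|s,a)$. The operator $\mathbb B_h$ is monotone and maps $I_{h+1}$-valued functions to $I_h$-valued functions. The interval $I_h(x)$ has length at most $R_h$.

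The dynamic suboptimality is $\mathrm{SubOpt}_D(\pi)=V_1^{\pi^*}(s_1)-V_1^\pi(s_1)$.

In the static case, $(\pi^*,b^*)$ maximizes $b+V_1^\pi(s_1,b)$ over policies and $b\in[0,H]$. Call the maximum $J^*$. Occupancies of $\pi^*$ are taken from the budget $b^*$. A learner returns a pair $(\pi,b)$, and $J(\pi,b)$ denotes the OCE of the return it produces. Thus

$$\mathrm{SubOpt}_S(\pi,b):=J^*-J(\pi,b)\le J^*-b-V_1^\pi(s_1,b).\tag{2}$$

## 3 Risk-Sensitive Offline RL with OCE

**Algorithm.** Let $K\ge2$, $\delta\in(0,1)$ and $\ell=\log(8SAHK/\delta)$. Split the data into two halves of $\lfloor K/2\rfloor$ trajectories. If the first half visits $(s,a)$ at step $h$ exactly $N'$ times, set

$$n=n_h(s,a)=\max\{0,\lfloor N'/4-2\ell\rfloor\},\qquad \Gamma_h(s,a)=R_h\sqrt{\frac{2\ell}{n\vee1}}.$$

Define $\hat{\mathbb B}_h$ like $\mathbb B_h$, using the observed reward and the empirical law of the first $n$ transitions from $(h,s,a)$ in the second half. If there are too few transitions, return anything. Otherwise start from $\hat V_{H+1}=V_{H+1}$ and compute

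$$\hat Q_h(x,a)=\mathrm{clip}\big(\hat{\mathbb B}_h\hat V_{h+1}(x,a)-\Gamma_h(s,a),\,I_h(x)\big),\qquad \hat V_h(x)=\max_a\hat Q_h(x,a),$$

with $\hat Q_h(x,a)=\min I_h(x)$ when $n=0$. Return a greedy policy $\hat\pi$.

In the static case, also return the $\hat b\in\varsigma\mathbb Z\cap[0,H]$ that maximizes $b+\hat V_1(s_1,b)$, where $\varsigma>0$ is a grid width. Later budgets are not rounded, and only finitely many are reachable.

Apart from trimming and the logarithms in the bonus, these are the algorithms of Wang et al. We trim because, on raw trajectories, $\hat V_{h+1}$ depends on the step-$h$ transitions, so Hoeffding's inequality does not apply directly.

**Theoretical Result.**

**Theorem 2.** *In the respective formulations, with probability at least $1-\delta$,*

$$\mathrm{SubOpt}_D(\hat\pi)\le26\,\ell\sum_{h=1}^HL^{(h-1)/2}\big[1+u(H-h)-u(h-H)\big]\sqrt{C^*M/K},$$

$$J^*-\hat b-V_1^{\hat\pi}(s_1,\hat b)\le52\,\ell H^2L\sqrt{C^*M/K}+\varsigma.$$

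The second bound controls $\mathrm{SubOpt}_S$ by (2). It also controls the grid suboptimality of Wang et al., which evaluates $\hat\pi$ at the best grid budget. When $M\le S$, it gives their static rate $\widetilde O(H^2L\sqrt{C^*S/K})+(1+L)\varsigma$ without their budget-stability assumption.

Some condition like $M\le S$ is needed, because even a deterministic policy can use many actions at one state by consulting its budget.

**Proposition 3.** *Let $u(t)=t$ and fix $\delta$. For all large $H$, there is a static instance with $S=2$ and $A=2^{H-2}+1$ in which a deterministic optimal policy has $C^*=2$ and the following holds. Given $K=\lfloor2^{(H-2)/2}\rfloor$ trajectories, with probability at least $3/4$, the policy returned by Algorithm 2 of Wang et al. loses $1/2$ from every initial budget.*

On these instances their stated bound tends to $2\varsigma$, so it fails for $\varsigma<1/4$.

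## 4 Information-Theoretic Lower Bounds

**Theorem 4.** *Consider CVaR at level $\alpha=1/L$, with $H\ge2$ and $K\ge1$. For every algorithm there is an instance with $S=3$, $A=2$, and $C^*\le4$ for every optimal policy, such that*

$$\Pr\Big(\mathrm{SubOpt}_D(\hat\pi)\ge\tfrac18\min\big\{1,\sqrt{L^{H-1}/K}\big\}\Big)\ge\tfrac14.$$

Take $\alpha=1/2$ and $K=2^{H-1}$. The loss is then at least $1/8$ with probability at least $1/4$. For $\delta=1/10$, the right side of (1) is $\mathrm{poly}(H)\,2^{-H/2}$, which tends to zero. **Hence (1) is false.**

The faulty step is the first lemma of Appendix B.1 of Wang et al., which uses $\mathrm{OCE}(X)-\mathrm{OCE}(Y)\le\mathbb E(X-Y)$ for $X\ge Y$. For CVaR at level $1/2$, $X=1$ and a fair bit $Y$, the left side is $1$ and the right side is $1/2$.

For CVaR at fixed $\alpha<1$, the sum in Theorem 2 is $O_\alpha(L^{(H-1)/2})$. Theorems 2 and 4 therefore match in $H$ and $K$, up to $\ell$, whenever $K\ge L^{H-1}$.

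The next result is Theorem 8 of Wang et al. with an explicit constant. It does not need $\rho H$ to be an integer.

**Theorem 5.** *Let $S\ge3$, $H\ge2$, $A\ge C\ge2$, $K>CSH/4$ and $\rho\in(0,1)$. Let $b_\rho$ maximize $b+\frac1{2H}u(\rho H-b)+(1-\frac1{2H})u(-b)$ over $[0,\rho H]$. In either formulation, for every algorithm there is an instance with $C^*=C$ on which*

$$\mathbb E\,\mathrm{SubOpt}\ge\frac{u(\rho H-b_\rho)-u(-b_\rho)}{3000}\sqrt{\frac{C^*SH}{K}}.$$

As in the hard instances of Wang et al., the initial state is uniform on a set of states. The dynamic value may aggregate it by either the mean or the OCE. For $H\ge3$, the theorem also holds with a fixed initial state.

## 5 Theoretical Analysis

**Upper bounds.** The OCE is $\sqrt L$-Lipschitz in mean square (Lemma 6). We therefore measure the error $e_h=(V_h^{\pi^*}-\hat V_h)_+$ in mean square along $\pi^*$. Both formulations then obey the recursion

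$$\|e_h\|\le2\|\Gamma_h\|+\sqrt\gamma\,\|e_{h+1}\|,$$

and unrolling it proves Theorem 2. No supergradients or reweighted kernels are needed.

**Lower bounds.** Both proofs hide which of two actions is better. For Theorem 4, the choice occurs at an exponentially rare state that determines the entire value. For Theorem 5, there are about $SH/4$ choices, and convexity bounds the cost of each mistake from below.

The appendices give complete proofs. The statistical tools they cite are the inequalities of Hoeffding and Pinsker.

## 6 Conclusion

The minimax lower bound for offline OCE-RL holds as stated and has a short proof. The tabular upper bounds need corrections, after which they follow from one recursion. Ordinary single-policy coverage cannot give polynomial sample complexity for all dynamic OCEs. The results of Wang et al. on linear function approximation are not treated here.

## Appendix A. Proofs for Section 3

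### A.1 Lemmas for Theorem 2

**Lemma 6.** *If $X,Y\in[0,H]$ and $Z=(X-Y)_+$, then $\mathrm{OCE}(X)-\mathrm{OCE}(Y)\le\sqrt{L\,\mathbb EZ^2}$.*

*Proof.* For $b\in[0,H]$ and $t>0$,

$$u(X-b)\le u(Y+t-b)+L(Z-t)_+.$$

This is monotonicity when $Z\le t$. When $Z>t$, both arguments lie in $[-H,H]$ and it is the Lipschitz bound. Since $(Z-t)_+\le Z^2/(4t)$, taking expectations, adding $b$ and maximizing gives

$$\mathrm{OCE}(X)\le\mathrm{OCE}(Y)+t+L\,\mathbb EZ^2/(4t).$$

Take the infimum over $t$. ∎

**Lemma 7.** *With probability at least $1-\delta$, the following hold for all $(h,s,a)$, where $n=n_h(s,a)$.*

1. *The second half has at least $n$ visits, and $Kd_h^\mu(s,a)\le78\,\ell\,(n\vee1)$.*
2. *If $n\ge1$, then $|\hat{\mathbb B}_h\hat V_{h+1}(x,a)-\mathbb B_h\hat V_{h+1}(x,a)|\le\Gamma_h(s,a)$ for every $x$ with underlying state $s$.*

*Proof.* Let $\lambda=\lfloor K/2\rfloor d_h^\mu(s,a)$. The visit count $N$ in either half is binomial with mean $\lambda$, so $\mathbb Ee^N\le e^{2\lambda}$ and $\mathbb Ee^{-N}\le e^{-\lambda/2}$. By Markov's inequality, both counts lie in $[\lambda/2-\ell,\,2\lambda+\ell]$ except with probability $4e^{-\ell}$. In that case

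$$n\le(\lambda/2-\ell)_+\qquad\text{and}\qquad\lambda\le8n+8+18\ell\le26\,\ell\,(n\vee1),$$

where we used $\ell\ge2$. Since $K\le3\lfloor K/2\rfloor$, part 1 follows.

For part 2, draw in advance an independent i.i.d. list of next states for each $(h,s,a)$. Generate the second half by letting the $j$th visit use the $j$th entry. Run the algorithm on the first $n$ entries of each list. This agrees with the actual run whenever part 1 holds.

Condition on the first half and on the lists of steps after $h$. Then $n$ and $\hat V_{h+1}$ are fixed, and the step-$h$ entries remain i.i.d. Put

$$g(s',b)=\begin{cases}u(\hat V_{h+1}(s')-b),& b\in[0,H-h]\quad\text{(dynamic)},\\ \hat V_{h+1}(s',b),& b\in[-h,H]\quad\text{(static)}.\end{cases}$$

This function takes values in an interval of length $R_h$. It is continuous and nonincreasing in $b$; in the static case, the recursion preserves both properties. Let $G(b)$ and $\hat G(b)$ be its true and empirical means. The error in part 2 is at most $\sup_b|\hat G(b)-G(b)|$.

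Choose $K+1$ values of $b$, including the endpoints, so that $G$ changes by at most $R_h/K$ between neighbors. Apply Hoeffding's inequality at these points and monotonicity between them. Except with probability $2(K+1)e^{-\ell}$,

$$\sup_b|\hat G(b)-G(b)|\le R_h\sqrt{\ell/(2n)}+R_h/K\le\Gamma_h(s,a),$$

because $n\le K$ and $\ell\ge2$. The total failure probability is at most $SAH(2K+6)e^{-\ell}\le\delta$. ∎

### A.2 Proof of Theorem 2

Work on the event of Lemma 7. Since $\mathbb B_h\hat V_{h+1}\in I_h$, part 2 gives

$$\mathbb B_h\hat V_{h+1}-2\Gamma_h\le\hat Q_h\le\mathbb B_h\hat V_{h+1}.\tag{3}$$

This also holds when $n=0$, because then $|I_h|\le\Gamma_h$. The right inequality and monotonicity give $\hat V_h\le V_h^{\hat\pi}$ by backward induction.

Let $e_h=(V_h^{\pi^*}-\hat V_h)_+$. Use $\hat V_h(x)\ge\hat Q_h(x,a)$ and the left inequality of (3). Then apply Lemma 6 in the dynamic case, or Jensen's inequality in the static case, to get

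$$e_h(x)\le\sum_a\pi_h^*(a|x)\Big(2\Gamma_h(s,a)+\sqrt{\gamma\,\mathbb E[e_{h+1}(x_{h+1})^2\mid x_h=x,a_h=a]}\Big).$$

Let $\|\cdot\|$ be the root mean square along a fresh trajectory of $\pi^*$. By the inequalities of Jensen and Minkowski,

$$\|e_h\|\le2\|\Gamma_h\|+\sqrt\gamma\,\|e_{h+1}\|.$$

Part 1 of Lemma 7 gives

$$\|\Gamma_h\|^2=2\ell R_h^2\sum_{s,a}\frac{d_h^{\pi^*}(s,a)}{n_h(s,a)\vee1}\le156\,\ell^2R_h^2\,\frac{C^*M}{K}.$$

Since $e_{H+1}=0$, we conclude that

$$e_1(x_1)\le26\,\ell\sum_{h=1}^H\gamma^{(h-1)/2}R_h\sqrt{C^*M/K}.$$

With $\hat V_1\le V_1^{\hat\pi}$, this is the dynamic bound.

In the static case $x_1=(s_1,b^*)$. Rounding $b^*$ down to the grid lowers it by at most $\varsigma$ and does not decrease $\hat V_1(s_1,\cdot)$. Hence

$$\hat b+V_1^{\hat\pi}(s_1,\hat b)\ge\hat b+\hat V_1(s_1,\hat b)\ge b^*-\varsigma+\hat V_1(s_1,b^*)\ge J^*-\varsigma-e_1(x_1).\qquad∎$$

### A.3 Proof of Proposition 3

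Let $k=H-2$. The states are $0$ and $1$, with $s_1=0$, and every transition is a fair coin flip. The actions are $0,1,\dots,2^k$. For $h<H$, the reward is $2^{-h}s_h$, and both $\mu$ and $\pi^*$ play action $0$.

At step $H$, action $0$ pays $1/2$ and all others pay $1$. There $\mu$ plays $0$ with probability $1/2$ and is otherwise uniform on the nonzero actions. The policy $\pi^*$ reads the $k$ bits $s_2,\dots,s_{H-1}$ from its budget and plays the nonzero action they index. It is optimal, and $C^*=2$.

With probability at least $7/8$, no nonzero action occurs twice in the data. With probability tending to one, action $0$ occurs at least $K/8$ times in each state at step $H$. Suppose both events hold.

The algorithm of Wang et al. uses the raw counts $N$ and the bonus $2H\sqrt{2\log(SAHK/\delta)/(N\vee1)}$. At step $H$, every nonzero action has bonus at least $2H$, so its estimate is clipped to the floor $-b$. For large $H$, action $0$ has bonus below $1/2$, so its estimate exceeds $-b$. The algorithm therefore plays $0$ at every state and budget, and loses $1/2$. ∎

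## Appendix B. Proofs for Section 4

### B.1 Lemmas for Theorems 4 and 5

**Lemma 8.** *Let $0<q<p<1$. Suppose two instances share a Markov behavior policy and differ only at one $(h,s)$. There, actions $1$ and $2$ have laws $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$ on two given next states, in opposite orders in the two instances. Suppose also that*

$$d_h^\mu(s,1)=d_h^\mu(s,2)\le\nu\qquad\text{and}\qquad K\nu(p-q)^2\le q(1-p)/2.$$

*Let $w_j$ be the probability that the learned policy does not play $j$ at $(h,s)$. Then $\Pr_1(w_1\ge\frac12)+\Pr_2(w_2\ge\frac12)\ge\frac12$.*

*Proof.* By the chain rule, the Kullback–Leibler divergence between the two laws of the data is at most

$$K\nu\,(p-q)\log\frac{p(1-q)}{q(1-p)}\le\frac{K\nu(p-q)^2}{q(1-p)}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The two events cover the sample space because $w_1+w_2\ge1$. ∎

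**Lemma 9.** *For $y\in[0,H]$, let $f(p,y)=\mathrm{OCE}(y\xi)$ with $\xi\sim\mathrm{Ber}(p)$. Put $q=1/H$ and $\kappa=f(q,H)$. Then:*

1. *$0\le f(p,y)\le py$, and $f(p,y)-f(p,z)\le p(y-z)$ for $0\le z\le y$.*
2. *$f(p'',y)-f(p',y)\ge\kappa y(p''-p')$ for $q\le p'\le p''\le1$.*
3. *$U:=u(\rho H-b_\rho)-u(-b_\rho)\le2H\kappa$.*

*Proof.* By Property 1, $f$ is concave in $y$ and satisfies $0\le f(p,y)\le py$. This gives part 1, and also $f(q,y)\ge\kappa y/H=\kappa qy$.

As a supremum of affine functions, $f$ is convex in $p$. Its slope on $[p',p'']$ is therefore at least its slope on $[0,q]$, which is $f(q,y)/q\ge\kappa y$. This is part 2.

For part 3, evaluate the supremum defining $f(q,\rho H)$ at $b_\rho$:

$$\kappa\ge f(q,\rho H)\ge f(q/2,\rho H)+qU/2\ge U/(2H).\qquad∎$$

### B.2 Proof of Theorem 4

The states are a start state $c$ and two absorbing states, *good* and *bad*. The only reward is $1$, paid in the good state at step $H$. Put $\varepsilon=\frac14\min\{1,\sqrt{L^{H-1}/K}\}$ and choose $\theta\in\{1,2\}$. The transitions from $c$ are as follows.

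- At steps $h\le H-2$, either action stays at $c$ with probability $\alpha$ and otherwise moves to the good state.
- At step $H-1$, action $\theta$ moves to the bad state with probability $q=\alpha/4$, and the other action does so with probability $p=\alpha(1/4+\varepsilon)$. Otherwise the next state is good.

Let $\mu$ be uniform. Only one action choice affects the states, so $d_h^\pi\le4d_h^\mu$ for every policy $\pi$.

Suppose $X=v\le1$ with probability $z\le\alpha$, and $X=1$ otherwise. Then its CVaR is $1-(1-v)z/\alpha$, attained at $b=1$. So a policy that avoids $\theta$ at $(H-1,c)$ with probability $w$ has

$$V_1^\pi(c)=V_2^\pi(c)=\dots=V_{H-1}^\pi(c)=\tfrac34-\varepsilon w,$$

and its suboptimality is $\varepsilon w$.

Lemma 8 applies with $\nu=\alpha^{H-2}/2$, because $K\nu(p-q)^2\le\alpha/32\le q(1-p)/2$. For one of the two values of $\theta$, we therefore have $w\ge1/2$ with probability at least $1/4$. ∎

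### B.3 Proof of Theorem 5

**Instances.** Put

$$S'=S-1,\qquad m=\lceil H/4\rceil,\qquad q=\frac1H,\qquad\Delta=\frac14\sqrt{\frac{CS'}{HK}},\qquad p=q+\Delta.$$

The assumption on $K$ gives $p\le3/(2H)\le3/4$. Hence $(1-p)^{m-1}\ge1-(m-1)p\ge1/2$.

There are $S'$ regular states, on which the initial state is uniform, and one absorbing goal. The goal pays $1$ at steps $m+1,\dots,2m$, and all other rewards are zero.

Let $\theta\in\{1,2\}^{m\times S'}$. At step $h\le m$ in regular state $i$, action $\theta_{h,i}$ reaches the goal with probability $p$, and every other action does so with probability $q$. Otherwise the state is unchanged. No state changes after step $m$.

At these pairs $(h,i)$, the policy $\pi^\theta$ plays $\theta_{h,i}$. The behavior policy plays $1$ and $2$ with probability $1/C$ each, and puts any remaining mass on action $3$, which exists if $C>2$. Everywhere else both policies play action $1$.

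The occupancy ratio $d_h^{\pi^\theta}/d_h^\mu$ is at most $C$ at regular states, with equality at step $1$. At the goal after $t\le m$ transitions, it is at most

$$\frac{1-(1-p)^t}{1-(1-q)^t}\le\frac pq\le C.$$

**Cost of mistakes.** Let $w_{h,i}$ be the probability that a given policy avoids $\theta_{h,i}$ at $(h,i)$. This is well defined in the static case too, since the budget is constant through step $m$. Put $W=\frac1{S'}\sum_{h,i}w_{h,i}$. We claim that in both formulations, the policy's value falls short of that of $\pi^\theta$ by at least

$$(1-p)^{m-1}\kappa m\Delta\,W.\tag{4}$$

In particular, $\pi^\theta$ is optimal and $C^*=C$.

*Static case.* The return is $m$ with probability

$$P=1-\frac1{S'}\sum_i\prod_{h=1}^m(1-p+\Delta w_{h,i})\ge q,$$

and is zero otherwise. Let $P^*$ be this probability when $w=0$. Expanding the product gives $P^*-P\ge(1-p)^{m-1}\Delta W$. The shortfall is $f(P^*,m)-f(P,m)$, so Lemma 9(2) gives (4).

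*Dynamic case.* Fix $i$ and put $y_h=m-V_h^\pi(i)$. The goal has value $m$ through step $m+1$. Hence $y_{m+1}=m$ and

$$y_h=y_{h+1}-f(p,y_{h+1})+w_{h,i}\big[f(p,y_{h+1})-f(q,y_{h+1})\big].$$

Lemma 9 gives $y_{h+1}\ge(1-p)^{m-h}m$. Let $y_h^*$ be the sequence for $w=0$. Backward induction with parts 1 and 2 of Lemma 9 shows that

$$y_h-y_h^*\ge(1-p)(y_{h+1}-y_{h+1}^*)+(1-p)^{m-h}\kappa m\Delta\,w_{h,i}\ge0.$$

Unrolling and averaging over $i$ gives (4). Aggregating the initial state by the OCE can only increase the shortfall, because $y_1^*$ does not depend on $i$ and $\mathrm{OCE}\le\mathbb E$.

**Number of mistakes.** Draw $\theta$ uniformly. For each $(h,i)$, pair the instances that differ only in that coordinate. Lemma 8 applies with $\nu=1/(CS')$, since

$$K\nu\Delta^2=\frac1{16H}\le\frac{q(1-p)}2.$$

Thus the learned policy has $\Pr(w_{h,i}\ge1/2)\ge1/4$, and so $\mathbb EW\ge m/8$. By (4), some $\theta$ satisfies

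$$\mathbb E\,\mathrm{SubOpt}\ge\frac{\kappa m^2\Delta}{16}\ge\frac{\kappa H}{1024}\sqrt{\frac{CS'H}{K}}\ge\frac U{3000}\sqrt{\frac{CSH}K}.$$

The last step uses Lemma 9(3) and $S'\ge2S/3$.

Finally, if $H\ge3$ then $2m+1\le H$. We can then delay the construction by one step and use that step to move from a fixed regular state to a uniform one. The proof is unchanged. ∎
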